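# Optimal Multi-Pass Continual Learning via Replay of Forgotten Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner sees $k$ tasks one after the other and has to end up with a single predictor that is accurate on each of them. In one pass over the tasks, this requires memory linear in $k$. With $c$ passes and target error $\epsilon$, boosting brings the memory down to order $(k/\epsilon)^{2/c}$. We show that the optimal exponent is $1/c$. Our algorithm replays only examples that were forgotten in every earlier pass, and it turns any online learner with a mistake bound into a continual learner. Our lower bound matches in the number of tasks, the accuracy, and the VC dimension, up to factors polynomial in the number of passes and in the bit length of an example. We also show that noise changes the tradeoff: for error within a factor $1+\gamma$ of the best possible, the memory scales as $k^{\Theta(\min\{1,1/(\gamma c)\})}$, and it stays linear in $k$ for the first $\Omega(1/\gamma)$ passes.

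## 1 Introduction

Suppose that a learner is trained on $k$ tasks in sequence and loses access to each task when the next one begins. Fitting the current task can destroy the performance on earlier ones [MC89]. A common remedy is to store and replay past examples [Rob95], which costs memory. Another is to cycle through the tasks several times. This paper asks how much memory each additional pass saves.

Chen, Papadimitriou, and Peng [CPP22] formalized this question in the PAC model, for tasks that are all labeled by one hypothesis from a known class. They proved that one pass requires memory linear in $k$, even if the learner may output a predictor outside the class. They also gave a $c$-pass algorithm, based on multiplicative weights, whose memory scales as $(k/\epsilon)^{2/c}$.

This bound is small for logarithmically many passes, but for two passes it promises no saving at all. The factor two in the exponent comes from voting. Each pass yields one hypothesis, and a majority vote already fails when half of the hypotheses are wrong. To our knowledge, it has remained open whether this loss is necessary, and what the tradeoff is when no hypothesis fits all tasks perfectly.

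We answer both questions:

- We give a $c$-pass algorithm that stores $O(cL(k/\epsilon)^{1/c})$ examples, where $L$ is the mistake bound of any online learner for the class. A class of VC dimension $d$ over $b$-bit inputs always admits $L\le d(b+1)$. Thus a second pass reduces the dependence on the number of tasks from $k$ to $\sqrt k$.
- We prove that, once $k/\epsilon$ is large, every $c$-pass learner needs $\Omega(d(k/\epsilon)^{1/c}/c^4)$ bits. This holds already for unions of intervals on a line.
- For noisy tasks, we give upper and lower bounds that match up to a constant factor in the exponent of $k$. For excess error $\epsilon$, memory sublinear in $k$ requires $\Omega(1/\epsilon)$ passes, and $O(1/\epsilon)$ passes suffice.

### 1.1 Related work

The closest work is [CPP22], whose model we adopt. Besides the results above, that paper uses communication complexity to prove multi-pass lower bounds, which show in particular that improper learning is necessary for its memory savings. Cycling through tasks has also been analyzed for specific methods, for example for linear regression [Evr+22]. Our lower bounds apply to all methods.

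Boosting [FS97] is the standard tool for learning from several data sources with little communication or few samples [BBFM12, BHPQ17, KLMY19]. Tradeoffs of the form $k^{\Theta(1/c)}$ also arise between samples and rounds of adaptivity [HMQ25], and in streaming linear programming in fixed dimension [AKZ19]. Our algorithm for noisy tasks uses the aggressive reweighting of [Cla95, AKZ19, CPP22], applied to whole tasks.

Our algorithm for realizable tasks does not take a majority vote. Its analysis builds on two known facts: the mistakes of an online learner form a compression set [FW95], and stable compression gives sharp error bounds [BHMZ20]. Preferring examples that suffer from interference is a known heuristic for replay [Alj+19].

Our lower bounds use the round-by-round analysis of pointer chasing due to Nisan and Wigderson [NW93]. Pointer chasing on trees, and its relation to set intersection and to streaming, are also well established [KNTZ07, GM08]. We add two constructions. One hides a single expensive conflict among many trees, which yields the factor $d$. The other encodes a chain of implications in noisy tasks.

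## 2 Problem statement

Let $\mathcal X$ be a domain with at most $2^b$ points, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a class of VC dimension $d\ge1$. The tasks are unknown distributions $D_1,\dots,D_k$ on $\mathcal X\times\{0,1\}$. A predictor is a function $f\colon\mathcal X\to[0,1]$, where $f(x)$ is the probability of predicting the label $1$. Its error on task $t$, and the best error that the class attains on all tasks simultaneously, are

$$
\mathrm{err}_t(f)=\mathbb E_{(x,y)\sim D_t}|f(x)-y|,\qquad \eta=\min_{h\in\mathcal H}\max_t\mathrm{err}_t(h).
$$

The tasks are *realizable* if $\eta=0$.

A *$c$-pass learner with memory $M$* visits the tasks in the order $1,\dots,k$, and does so $c$ times. It knows the class, the parameters, and the indices of the current pass and task. During a visit it may draw fresh examples from the current task and perform any computation. At the end of the visit it keeps only a state of $M$ bits.

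The final state determines a predictor $f$, which need not lie in $\mathcal H$ and is not told the task at test time. The learner *achieves error $\epsilon$* if $\max_t\mathrm{err}_t(f)\le\epsilon$ with probability at least $0.9$.

An *online learner with mistake bound $L$* is a deterministic map from lists of examples to binary classifiers with the following property. If a list is consistent with some $h\in\mathcal H$, and each example in it is misclassified by the classifier of the preceding part of the list, then the list has length at most $L$. The smallest such $L$ is the Littlestone dimension. By [Lit88] and the Sauer–Shelah lemma, it obeys

$$
d\le L\le\log_2|\mathcal H|\le d(b+1).
$$

Throughout, $O$ and $\Omega$ hide absolute constants, $\tilde O$ also hides logarithms of $c,d,k,1/\epsilon$, and $[m]=\{1,\dots,m\}$.

## 3 An algorithm that replays forgotten examples

We first describe the algorithm for realizable tasks. Fix an online learner with mistake bound $L$, and set

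$$
\rho=(60k/\epsilon)^{1/c},\qquad \lambda_r=\frac{L\rho^r}{k},\qquad n=\Big\lceil\frac{2c}{\epsilon}\ln\big(30c(k+L)\big)\Big\rceil .
$$

Pass $r$ produces a classifier $h_{r,t}$ for each task $t$. An example $(x,y)$ of task $t$ is *forgotten in pass $r$* if $h_{r,u}(x)\ne y$ for some later task $u>t$. Let

$$
A_{r,t}=\{(x,y):\text{ for every } r'<r \text{ there is a } u>t \text{ with } h_{r',u}(x)\neq y\}
$$

be the set of examples forgotten in all passes before pass $r$. In particular, $A_{1,t}$ contains every example.

Each pass starts with an empty *buffer* and a new, empty *mistake list*. The current classifier is the one that the online learner assigns to this list. At task $t$ of pass $r$, the algorithm performs three steps.

1. **Replay.** While the current classifier errs on an example in the buffer, append the first such example to the mistake list. Here "first" refers to a fixed order on $\mathcal X\times\{0,1\}$.
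2. **Test.** Draw $n$ fresh examples from $D_t$. If the current classifier errs on one of them, append the first such example to the mistake list and return to step 1. Otherwise, let $h_{r,t}$ be the current classifier.
3. **Sample.** Draw $\mathrm{Poisson}(\lambda_r)$ fresh examples from $D_t$, and add those that lie in $A_{r,t}$ to the buffer.

The algorithm gives up if the buffer exceeds $30cL\rho$ examples. At the end of a pass it discards the buffer and keeps the mistake list. Each entry of the list is stored with the index of the task at which it was appended, so the lists determine all classifiers $h_{r,t}$ and all sets $A_{r,t}$.

**Prediction.** Given $x$, find the last task $u$ whose classifiers are unanimous, meaning that $h_{1,u}(x)=\dots=h_{c,u}(x)$, and output their common label. If there is no such task, output $0$.

To see why this improves on a majority vote, consider an example from task $t$. All $c$ classifiers of task $t$ were tested on that task, so they are typically unanimous and correct. A later task can overrule them only if *all* of its $c$ classifiers are wrong. The example must then have been forgotten in all $c$ passes, whereas a majority vote fails after $c/2$ mistakes. Each pass improves our bound on the mass of such examples by a factor $\rho$, so $\rho^c\approx k/\epsilon$ is enough.

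## 4 Guarantees for realizable tasks

The following theorem, proven in Appendix A, makes this precise.

**Theorem 1.** *Let $c\ge1$ and $\epsilon\in(0,1)$. On realizable tasks, the algorithm of Section 3 achieves error $\epsilon$ with memory*

$$
M=O\Big(cL\big(b\,(k/\epsilon)^{1/c}+\log k\big)\Big).
$$

*In particular, every class of VC dimension $d$ can be learned with $O\big(cdb^2(k/\epsilon)^{1/c}+cdb\log k\big)$ bits.*

The expected number of samples and the expected number of calls to the online learner are polynomial in $c,k,L,1/\epsilon$. Hence the algorithm is efficient whenever the online learner is.

For example, suppose that the tasks are jointly separable with margin $\kappa$ under a feature map of norm at most one. The perceptron has $L\le1/\kappa^2$ [Nov62]. With two passes, the algorithm then stores $O(\kappa^{-2}\sqrt{k/\epsilon})$ examples, whatever the dimension of the feature space.

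## 5 Guarantees for noisy tasks

For $\eta>0$ there is no mistake bound, and unanimity is too strict a requirement. We instead compute one hypothesis per pass from a weighted sample of tasks, and we output a trimmed average of these hypotheses. The algorithm and its analysis are in Appendix B.

**Theorem 2.** *Let $c\ge1$ and $\gamma,\epsilon\in(0,1]$, and set $j=1+\lfloor\gamma c/3\rfloor$. There is a $c$-pass learner that, without knowing $\eta$, achieves error $(1+\gamma)(\eta+\epsilon)$ on arbitrary tasks with memory*

$$
M=\tilde O\big(c\,d^2\,b\,\epsilon^{-2}\,k^{1/j}\big).
$$

Reaching the exponent $1/j$ now takes about $j/\gamma$ passes, compared to $j$ passes in Theorem 1. The next section shows that this slowdown cannot be avoided.

## 6 Negative results for arbitrary learners

Both results in this section hold even if the learner is handed the exact distribution $D_t$ at each visit. They also hold if the learner and its final predictor share a random string that does not count toward the memory. The proofs are in Appendix C.

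**Theorem 3.** *Let $c\ge2$, $k\ge2$, and $\epsilon\le1/8$. Suppose that $600c\le d\le(k/\epsilon)^{1/c}$ and $b\ge4\log_2(k/\epsilon)$. Let $\mathcal H$ consist of the unions of at most $d/2$ intervals in $[2^b]$, a class of VC dimension at most $d$. Every $c$-pass learner that achieves error $\epsilon$ on all realizable tasks has memory*

$$
M=\Omega\big(d\,(k/\epsilon)^{1/c}/c^4\big).
$$

In this range, Theorems 1 and 3 differ by a factor $O(b^2c^5)$. For fixed $c$ and $b=\Theta(\log(k/\epsilon))$, the optimal memory is therefore $d(k/\epsilon)^{1/c}$ up to logarithmic factors.

**Theorem 4.** *Let $0<\gamma\le1/12$, $0<\eta_0\le1/4$, and $k\ge5c$. Let $\mathcal H$ consist of the unions of at most $7c$ intervals in $[2k]$. Suppose that a $c$-pass learner achieves error $(1+\gamma)\eta_0$ whenever $\eta\le\eta_0$. Then:*

*i) If $c\le1/(8\gamma)$, its memory is $\Omega(k/c^4)$.*

*ii) For every $c$, its memory is $\Omega\big(k^{1/(2+11\gamma c)}/c^4\big)$.*

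The noise level $\eta_0$ may be arbitrarily small. The choice $\eta_0=1/4$ and $\gamma=4\epsilon$ gives a lower bound for achieving error $\eta+\epsilon$. Both theorems also apply to linear classifiers, because a union of $p$ intervals is a halfspace in the features $(x,x^2,\dots,x^{2p})$.

The four theorems together determine how many passes a learner with small memory needs. Fix a small $\epsilon$, let $k\to\infty$, and limit the memory to a fixed polynomial of sufficiently large degree in $d$, $b$, and $\log k$. In the worst case over classes, the number of passes needed for error $\eta+\epsilon$ is

$$
\Theta\Big(\frac{\log k}{\log\log k}\Big)\ \text{ for realizable tasks},\qquad
\Theta\Big(\frac{\log k}{\epsilon\log\log k}\Big)\ \text{ for arbitrary tasks},
$$

where the constants depend only on the degree.

## 7 Conclusion

We determined how passes trade against memory in continual learning. For realizable tasks the optimal exponent is $1/c$, and it is attained by replaying examples that were forgotten in every earlier pass. With noise, each step of this tradeoff takes $\Theta(1/\gamma)$ passes.

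Our bounds do not determine the dependence on the bit length $b$. When the Littlestone dimension exceeds the VC dimension by more than a factor $(k/\epsilon)^{1/c}$, boosting can still store fewer examples than our algorithm. For noisy tasks, the constant in the exponent and the dependence on $d$ also remain open.

## Appendix A. Proof of Theorem 1: Realizable tasks

We analyze the algorithm without the limit on the buffer, and count exceeding the limit as a failure. All examples are consistent with one hypothesis in $\mathcal H$, so each mistake list has length at most $L$.

Let

$$
w_r=\sum_{t=1}^kD_t(A_{r,t})
$$

be the total mass of the examples forgotten in all passes before pass $r$. Note that $w_1=k$. The proof rests on the following lemma.

**Lemma 1.** *For every $r\in[c]$, we have $\mathbb E\,w_{r+1}\le L/\lambda_r=k\rho^{-r}$.*

**Bounding the memory.** The expected final size of the buffer in pass $r$ is $\lambda_r\mathbb E\,w_r\le L\rho$. By Markov's inequality and a union bound, the probability that the buffer exceeds $30cL\rho$ in some pass is at most $1/30$. A buffer entry takes $O(b)$ bits, and each of the at most $cL$ entries of the mistake lists takes $O(b+\log k)$ bits. Since $\rho\le60(k/\epsilon)^{1/c}$, the memory bound follows.

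**Bounding the error on the current task.** Every test either appends a mistake or defines $h_{r,t}$, so there are at most $c(k+L)$ tests. A classifier with error above $\epsilon/(2c)$ passes a fresh test with probability at most $e^{-n\epsilon/(2c)}\le1/(30c(k+L))$. Thus, with probability at least $1-1/30$,

$$
\mathrm{err}_t(h_{r,t})\le\frac{\epsilon}{2c}\qquad\text{for all }r,t. \tag{1}
$$

**Bounding the final error.** Suppose that $h_{1,t},\dots,h_{c,t}$ are all correct on $(x,y)$, but the final predictor $f$ is wrong. Then the last unanimous task is some $u>t$, and $h_{r,u}(x)\ne y$ for all $r$. This means that $(x,y)\in A_{c+1,t}$. Therefore

$$
\mathrm{err}_t(f)\le\sum_{r=1}^c\mathrm{err}_t(h_{r,t})+w_{c+1}\qquad\text{for all }t. \tag{2}
$$

By Lemma 1, $\mathbb E\,w_{c+1}\le\epsilon/60$, so $w_{c+1}\le\epsilon/2$ with probability at least $1-1/30$. Inserting this and (1) into (2) gives $\max_t\mathrm{err}_t(f)\le\epsilon$. The three failure probabilities add up to $0.1$. ∎

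### A.1 Proof of Lemma 1

For each task, draw in advance the sequence of test batches that step 2 will use in pass $r$. Condition on these batches and on all earlier passes.

Let $N_{t,z}$ be the number of copies of the example $z$ that enter the buffer at task $t$. These counts are independent Poisson variables with means

$$
\mu_{t,z}=\lambda_rD_t(z)\,1\{z\in A_{r,t}\},
$$

and the pass is a deterministic function of the array $N$.

Let $G_{t,z}(N)$ be the indicator that some $h_{r,u}$ with $u>t$ errs on $z$, and let $N-e_{t,z}$ be the array with the count $N_{t,z}$ reduced by one. By the definition of $A_{r+1,t}$, we have $\lambda_rw_{r+1}=\sum_{t,z}\mu_{t,z}G_{t,z}(N)$. A Poisson variable $X$ with mean $\mu$ satisfies $\mu\,\mathbb E\,\phi(X)=\mathbb E[X\phi(X-1)]$ for every bounded $\phi$. Hence

$$
\lambda_r\,\mathbb E\,w_{r+1}=\mathbb E\sum_{t,z}N_{t,z}\,G_{t,z}(N-e_{t,z}). \tag{3}
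$$

We show that the sum in (3) never exceeds $L$. We use that each $h_{r,u}$ is correct on all examples that entered the buffer before task $u$. Consider a nonzero term $(t,z)$.

First, in the run on $N-e_{t,z}$, the example $z$ cannot be in the buffer after task $t$. Thus $N_{t,z}=1$, and $t$ is the first task at which $z$ enters the buffer in the run on $N$. It follows that each $z$ contributes at most one to the sum.

Second, in the run on $N$, step 1 must select $z$ at some time. Suppose it does not. Step 1 always selects the first misclassified example of the buffer, so deleting a copy of an example that is never selected changes no step of the run. The runs on $N$ and on $N-e_{t,z}$ then produce the same classifiers. In the run on $N$, all $h_{r,u}$ with $u>t$ are correct on $z$. So $G_{t,z}(N-e_{t,z})=0$, a contradiction.

Every contributing $z$ therefore appears in the mistake list of the run on $N$, which has length at most $L$. ∎

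## Appendix B. Proof of Theorem 2: Noisy tasks

Set $\xi=\epsilon/5$ and $q=j-1$. We use two standard facts about classes of VC dimension $d$.

- With $O((d+\log(1/\delta))/\xi^2)$ examples, all empirical errors are within $\xi$ of the true errors with probability at least $1-\delta$ [Tal94].
- For every distribution on $\mathcal X$ and every $\zeta\in(0,1]$, there is a set $\mathcal C\subseteq\mathcal H$ of size at most $e(d+1)(2e/\zeta)^d$ such that each $h\in\mathcal H$ disagrees with some $h'\in\mathcal C$ with probability at most $\zeta$ [Hau95].

Apply the second fact to the uniform mixture of the tasks, with $\zeta=\xi/k$. Then $|\mathrm{err}_t(h)-\mathrm{err}_t(h')|\le\xi$ for all $t$. Let $C$ denote the resulting bound on $|\mathcal C|$. In this appendix, set

$$
\rho=\lceil(3k)^{1/j}\rceil,\qquad \alpha=\frac1{c\rho},\qquad s=\Big\lceil\frac{\ln(30cC)}{\alpha}\Big\rceil,\qquad a_r=3\xi+\frac{(r-1)\xi}{c}.
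$$

**The algorithm.** Pass $r$ produces a hypothesis $h_r$ and a number $v_r$. At task $t$, the learner uses fresh examples to estimate $\mathrm{err}_t(h_i)$ to accuracy $\xi/(2c)$ for each $i<r$. It lets $\hat n_t$ be the number of indices $i<r$ whose estimate exceeds $v_i+a_r+\xi/(2c)$, and gives the task the weight $\omega_t=\rho^{\hat n_t}$.

The learner keeps $s$ slots. Independently for each slot, with probability $\omega_t/\sum_{u\le t}\omega_u$, it overwrites the slot with $n=O((d+\log(cs))/\xi^2)$ fresh examples from $D_t$. Given the weights, the slots end the pass holding independent tasks, drawn proportionally to $\omega$.

At the end of the pass, $h_r$ is a hypothesis in $\mathcal H$ that minimizes the largest empirical error over the slots, and $v_r$ is this minimum. The output is

$$
f(x)=\mathrm{clip}_{[0,1]}\Big(\frac{\sum_{r=1}^ch_r(x)-q}{c-2q}\Big).
$$

The learner stores $sn$ examples, $c$ pairs $(h_r,v_r)$, and a running sum of $O(c\log(2k))$ bits. This gives the stated memory.

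**Each hypothesis is good on most of the weight.** With enough examples, all estimates are accurate except with probability $1/30$. By the choice of $n$, all empirical errors in the final slots of all passes are accurate to within $\xi$, except with probability $1/30$. In that case $v_r\le\eta+\xi$.

Fix a pass and its weights. For $h'\in\mathcal C$, let $\theta(h')$ be the largest number such that the tasks with $\mathrm{err}_t(h')\ge\theta(h')$ carry at least an $\alpha$-fraction of the weight. The tasks with strictly larger error then carry less than an $\alpha$-fraction. Except with probability $Ce^{-\alpha s}\le1/(30c)$, every $h'\in\mathcal C$ has a slot whose task satisfies $\mathrm{err}_t(h')\ge\theta(h')$.

All of these events hold together with probability at least $0.9$, and we assume them from now on. For the element $h'\in\mathcal C$ that approximates $h_r$, we get $\theta(h')\le v_r+2\xi$. So the tasks with $\mathrm{err}_t(h_r)>v_r+3\xi$ carry less than an $\alpha$-fraction of the weight.

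**Each task has few bad hypotheses.** Define

$$
n_r(t)=|\{i<r:\mathrm{err}_t(h_i)>v_i+a_r\}|,\qquad W_r=\sum_t\rho^{n_r(t)}.
$$

Since $a_{r+1}=a_r+\xi/c$, the accuracy of the estimates in pass $r$ implies

$$
\hat n_t\le n_r(t),\qquad n_{r+1}(t)\le\hat n_t+1\{\mathrm{err}_t(h_r)>v_r+3\xi\}.
$$

Therefore $W_{r+1}\le(1+\alpha\rho)\sum_t\omega_t\le(1+1/c)W_r$. Starting from $W_1=k$, we obtain $W_{c+1}\le ek<\rho^j$, and hence $n_{c+1}(t)\le q$ for every $t$. As $a_{c+1}=4\xi$, every task has at least $c-q$ hypotheses with error at most $\eta+\epsilon$.

**The trimmed average.** Fix a task and $c-q$ such hypotheses. If $V$ of all $c$ hypotheses err on $(x,y)$, then

$$
|f(x)-y|=\mathrm{clip}_{[0,1]}\Big(\frac{V-q}{c-2q}\Big).
$$

At least $V-q$ of the fixed hypotheses err on $(x,y)$. Taking expectations yields

$$
\mathrm{err}_t(f)\le\frac{c-q}{c-2q}(\eta+\epsilon)\le(1+\gamma)(\eta+\epsilon),
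$$

where we used $q\le\gamma c/3$ and $c-2q\ge c/3$. ∎

## Appendix C. Proofs of the results in Section 6

In both proofs, Alice holds the first group of tasks and Bob holds the rest. After the random string is fixed, a $c$-pass learner becomes a deterministic protocol with $2c$ messages of $M$ bits each. The messages alternate, Alice sends the first one, and the last one determines the predictor.

### C.1 A pointer chasing lemma

Consider $R$ *levels*, each a finite table of *cells*. Each cell is uniform on a finite alphabet that depends only on its level. Bob's input contains the odd levels and Alice's input contains the even levels. The inputs may contain further random variables. All cells and further variables are mutually independent.

There are $g$ *chases*, which use disjoint sets of cells. Chase $i$ reads one cell per level, starting from a fixed cell, and obtains the values $P^i_1,\dots,P^i_R$. For $\ell<R$, the values $P^i_1,\dots,P^i_{\ell-1}$ determine $m$ distinct *candidate* cells in level $\ell+1$. The value $P^i_\ell$ selects the candidate that is read next, in such a way that a uniform value selects a uniform candidate.

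Let $\Pi_\ell$ be the first $\min\{\ell,2c\}$ messages of the protocol, and let

$$
F^i_\ell=(\Pi_\ell,P^i_1,\dots,P^i_{\ell-1}).
$$

Let $Y^i_{\ell,a}$ be the content of candidate $a\in[m]$ in level $\ell+1$, and let $\nu^i_{\ell,a}$ be its conditional law given $F^i_\ell$. We write $\mathrm{KL}(\nu)$ for the relative entropy, in nats, of $\nu$ with respect to the uniform law, and $\mathrm{TV}(\nu)$ for the total variation distance between the two.

**Lemma 2.** *Let $\beta=\sqrt{cM/(gm)}$.*

*i) For $\ell<R$, the law of $P^i_{\ell+1}$ given $F^i_{\ell+1}$ is $\nu^i_{\ell,a}$, where $a$ is the candidate selected by $P^i_\ell$.*

*ii) For $\ell<R$,*

$$
\sum_{i,a}\mathbb E\,\mathrm{KL}(\nu^i_{\ell,a})\le2cM,\qquad \frac1{gm}\sum_{i,a}\mathbb E\,\mathrm{TV}(\nu^i_{\ell,a})\le\beta .
$$

*iii) For $\ell\le R$,*

$$
\delta_\ell:=\frac1g\sum_i\mathbb E\,\mathrm{TV}\big(\mathrm{law}(P^i_\ell\mid F^i_\ell)\big)\le(\ell-1)\beta .
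$$

*Proof.* The variable $F^i_1$ depends only on Alice's input. Passing from $F^i_\ell$ to $F^i_{\ell+1}$ reveals $P^i_\ell$ and message $\ell+1$, if there is one. Both are functions of $F^i_\ell$ and of the input of the player who owns level $\ell$. By induction, the two inputs are independent given $F^i_\ell$, and this step does not change the conditional law of the other player's input. The other player owns level $\ell+1$, which proves i).

For ii), let $Q$ collect the values $P^i_1,\dots,P^i_{\ell-1}$ of all chases. The $gm$ variables $Y=(Y^i_{\ell,a})_{i,a}$ are uniform, mutually independent, and independent of $Q$. Mutual information is superadditive for independent variables, so

$$
\sum_{i,a}\mathbb E\,\mathrm{KL}(\nu^i_{\ell,a})=\sum_{i,a}I(Y^i_{\ell,a};F^i_\ell)\le\sum_{i,a}I(Y^i_{\ell,a};\Pi_\ell,Q)\le I(Y;\Pi_\ell\mid Q)\le2cM.
$$

The second bound in ii) follows from Pinsker's and Jensen's inequalities.

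For iii), we have $\delta_1=0$ because Bob owns level $1$. Given $F^i_\ell$, the map $a\mapsto\mathrm{TV}(\nu^i_{\ell,a})$ is fixed and takes values in $[0,1]$. Its expectation at the selected candidate is at most its average over $a$ plus $\mathrm{TV}(\mathrm{law}(P^i_\ell\mid F^i_\ell))$. By i) and ii), this gives $\delta_{\ell+1}\le\delta_\ell+\beta$. ∎

### C.2 Proof of Theorem 3

Let $g=\lfloor d/(6c)\rfloor\ge100$ and $s=\lfloor1/(8\epsilon)\rfloor$. Let $m$ be the largest multiple of $g$ with $m^c\le s\lfloor k/2\rfloor$. Since $s\lfloor k/2\rfloor\ge k/(48\epsilon)$ and $(k/\epsilon)^{1/c}\ge d$, we have $m\ge g$ and $m\ge(k/\epsilon)^{1/c}/14$. It therefore suffices to derive a contradiction from

$$
M\le\frac{gm}{2500c^3},\qquad\text{that is,}\qquad\beta\le\frac1{50c}.
$$

**The domain.** Set $n=64gm$. Take $g$ complete $m$-ary trees of depth $2c-1$, and attach to each leaf a block of $100gn$ points. Arrange the blocks on the line in lexicographic order, so that each subtree is an interval. The number of points is $6400g^3m^{2c}\le6400m^{4c}\le(k/\epsilon)^4\le2^b$.

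**The inputs.** For $\ell\in[2c-1]$, each node at depth $\ell-1$ has a level-$\ell$ cell, which holds a pointer in $[m]$ to one of its children. Each cell of level $2c-2$ also holds a *color* in $[g]$. Each leaf has a level-$2c$ cell, which holds $g$ independent uniform points of its block, called its *secrets*. In addition, Bob receives $n$ independent uniform points in every block.

Following the pointers in each tree defines $g$ chases with $R=2c$ levels. We call the leaf reached by chase $i$ its *endpoint*.

*Bob's leaves* are those whose path from the root follows the pointers at all odd levels. There are $gm^{c-1}\le m^c$ of them.

*Alice's leaves* are those whose path follows the pointers at all even levels, and whose last step is congruent modulo $g$ to the color on the path. There are $m^c$ of them.

Each player can compute their own leaves. Alice splits hers into at most $\lfloor k/2\rfloor$ groups of at most $s$ leaves. Each group defines a task: choose a uniform leaf of the group, choose one of its $g$ secrets uniformly, and attach the label $1$. Bob does the same with his leaves, his $n$ points per block, and the label $0$. Tasks are repeated so that Alice holds $\lfloor k/2\rfloor$ tasks and Bob holds the rest.

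**Realizability.** In each tree, only the endpoint can belong to both players. It always belongs to Bob. It belongs to Alice with probability $1/g$, independently across trees, and we then say that the tree has a *collision*.

Let $\mathcal E$ be the event that there is exactly one collision, and that in its block none of Bob's points is a secret. Then

$$
\Pr(\mathcal E)\ge0.99\,(1-1/g)^{g-1}\ge0.36 .
$$

On $\mathcal E$, let $h^*$ equal $1$ on the secrets of the colliding endpoint, and on every block whose path first departs from the chase at an odd level. Let $h^*$ equal $0$ elsewhere. Apart from the endpoints, Alice's leaves first depart at odd levels and Bob's leaves at even levels. Hence $h^*$ fits all tasks.

Each of the $c$ odd levels contributes at most two intervals per tree. So $h^*$ is a union of at most $2cg+g\le d/2$ intervals, and the tasks are realizable on $\mathcal E$.

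**What a successful learner must do.** Fix a random string for which $\mathcal E$ holds and the learner succeeds with probability at least $0.9\cdot0.36>0.32$. Every leaf has mass at least $1/s\ge8\epsilon$ in its task. On success, the predictor $f$ therefore averages at least $7/8$ over the secrets of the colliding endpoint, and at most $1/8$ over Bob's points in the same block.

There are at most $2^M$ possible predictors, and Bob's points are independent of the endpoints. By Hoeffding's inequality, except with probability $g2^Me^{-n/32}\le0.01$, the average of every possible predictor over every endpoint block exceeds its average over Bob's points there by at most $1/8$.

Let $\mathcal S_i$ be the event that tree $i$ has a collision, that $f$ averages at most $1/4$ over the endpoint block, and that $f$ averages at least $7/8$ over the secrets of that block. We have shown that

$$
\sum_i\Pr(\mathcal S_i)\ge0.31 . \tag{4}
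$$

We now bound this sum from above. The candidates of chase $i$ in level $2c$ are the cells of $m$ sibling leaves. Call candidate $a$ *exposed* if $\mathrm{KL}(\nu^i_{2c-1,a})>g/100$, and let $X_i$ be the number of exposed candidates. By Lemma 2 ii),

$$
\sum_i\mathbb E\,X_i\le200cM/g=200\beta^2m. \tag{5}
$$

**Collisions at unexposed leaves.** The variable $F^i_{2c}$ determines $f$, the endpoint, whether there is a collision, and whether the endpoint is exposed. Suppose that the endpoint is unexposed and that $f$ averages at most $1/4$ over its block.

Let $A$ be the event that $f$ averages at least $7/8$ over the secrets. Under the uniform law $U$, Hoeffding's inequality gives $U(A)\le e^{-g/2}$. By Lemma 2 i), the conditional law $\nu$ of the secrets has $\mathrm{KL}(\nu)\le g/100$. The data processing inequality gives $\nu(A)\ln(1/U(A))\le\mathrm{KL}(\nu)+\ln2$, and thus $\nu(A)\le0.04$.

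The expected number of collisions is one. So unexposed endpoints contribute at most $0.04$ to the sum in (4).

**Collisions at exposed leaves.** A collision has probability only $1/g$, so a direct use of Lemma 2 iii) is too crude. We instead show that unexposed leaves account for nearly all collisions.

For a pointer $u\in[m]$ and a color $\kappa\in[g]$, define

$$
\psi_i(u,\kappa)=g\sum_{a\equiv\kappa\ (\mathrm{mod}\ g)}\Big(\frac1m-\nu^i_{2c-2,u}(a)\Big)_+ .
$$

This function is determined by $F^i_{2c-2}$ and takes values in $[0,1]$. Its average over $\kappa$ is $\mathrm{TV}(\nu^i_{2c-2,u})$. By Lemma 2 ii) and iii),

$$
\frac1g\sum_i\mathbb E\,\psi_i(P^i_{2c-2})\le\beta+\delta_{2c-2}\le2c\beta. \tag{6}
$$

Now condition on $F^i_{2c-1}$, which fixes $P^i_{2c-2}=(u,\kappa)$ and the set of exposed candidates. By Lemma 2 i), the last pointer has law $\nu^i_{2c-2,u}$. The conditional probability of a collision at an unexposed leaf is therefore

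$$
\sum_{a\equiv\kappa,\ a\text{ unexposed}}\nu^i_{2c-2,u}(a)\ \ge\ \frac1g-\frac{X_i}{m}-\frac{\psi_i(u,\kappa)}{g}.
$$

By (5) and (6), the expected number of unexposed collisions is at least $1-200\beta^2-2c\beta\ge0.94$. Since the expected number of all collisions is one, exposed endpoints contribute at most $0.06$ to the sum in (4).

The two contributions add up to at most $0.1$, which contradicts (4). ∎

### C.3 Proof of Theorem 4

Let $S=\min\{\lfloor1/(4\gamma)\rfloor,2c\}$, let $j$ be the smallest odd positive integer with $Sj\ge2c$, and set $R=Sj+1$. Then $2c<R\le6c$ and $(2S+5)\gamma<1$.

If $c\le1/(8\gamma)$, then $S=2c$ and $j=1$. Otherwise $S\ge3/(16\gamma)$, so $j\le2+2c/S\le2+11\gamma c$. It therefore suffices to show that $M=\Omega(k^{1/j}/c^4)$. Set

$$
m=\lfloor(k/(5c))^{1/j}\rfloor\ge k^{1/j}/(10c).
$$

**The domain.** The domain consists of a point $\star$ and disjoint layers $V_0,\dots,V_{S+1}$. The layer $V_0=\{v_0\}$ has one point, and $V_{S+1}$ has two points. Each of $V_1,\dots,V_S$ is a copy of $[m]^j$ in lexicographic order. There are $Sm^j+4\le2k$ points.

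**The inputs.** For $s\in[S]$ and a position $a\in[j]$, level $(s-1)j+a$ has cells with values in $[m]$:

- For odd $a$, there is one cell for each pair of a point $v\in V_{s-1}$ and a pref ix in $[m]^{a-1}$.
- For even $a$, there is one cell for each prefix in $[m]^{a-1}$.

For $v\in V_{s-1}$, let $\mathrm{Out}(v)\subseteq V_s$ be the set of strings whose entry at each odd position equals the cell indexed by $v$ and the preceding prefix. Let $T_s\subseteq V_s$ be the set of strings whose entry at each even position equals the cell indexed by the preceding prefix. Then $|\mathrm{Out}(v)|=m^{(j-1)/2}$ and $|T_s|=m^{(j+1)/2}$, and these two sets share exactly one string.

Level $R$ has one cell for each $v\in V_S$. It holds a point of $V_{S+1}$, and $\mathrm{Out}(v)$ consists of that point. Finally, let $T_0=V_0$ and $T_{S+1}=V_{S+1}$.

Let $v_s$ be the unique point of $\mathrm{Out}(v_{s-1})\cap T_s$. Reading off $v_1,\dots,v_{S+1}$ entry by entry is a chase in the sense of Section C.1, with $g=1$.

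**The tasks.** Each task puts mass $\eta_0$ on each of two examples, and the remaining mass on $(\star,0)$. The two examples are as follows.

- The *source task* uses $(v_0,1)$ and $(\star,1)$.
- For $0\le s\le S$, $v\in T_s$, and $v'\in\mathrm{Out}(v)$, an *edge task* uses $(v,0)$ and $(v',1)$.
- The *sink task* uses the two points of $V_{S+1}$, both with label $0$.

Since $j$ is odd, the even positions of layer $s$ and the odd positions of layer $s+1$ belong to the same player. For $s=S$, this player owns level $R$. So for each $s$, one player can construct all edge tasks from $V_s$ to $V_{s+1}$, and their number is fixed. There are at most $(S+1)m^j+2\le5cm^j\le k$ tasks. We give the source and sink tasks to Alice, and pad her group with copies of the source task.

**A good hypothesis exists.** Let $h^*$ equal $1$ on $v_0,\dots,v_{S+1}$, and on each string of $V_s$, for $s\in[S]$, that first differs from $v_s$ at an even position. Let $h^*$ equal $0$ elsewhere. This is a union of at most $Sj+2\le7c$ intervals.

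A string in $T_s\setminus\{v_s\}$ first differs from $v_s$ at an odd position, so $h^*$ vanishes on it. A string in $\mathrm{Out}(v_s)\setminus\{v_{s+1}\}$ first differs from $v_{s+1}$ at an even position, so $h^*$ equals $1$ on all of $\mathrm{Out}(v_s)$. Thus $h^*(v)\le h^*(v')$ for every edge task, and $h^*$ errs on at most one of its two examples. The error of $h^*$ on the source and sink tasks is $\eta_0$. Hence $\eta\le\eta_0$ for all inputs.

**A good predictor reveals the end of the chase.** Suppose that $f$ has error at most $(1+\gamma)\eta_0$ on every task.

In the source task, the point $\star$ contributes at least $\eta_0$ to the error, so $f(v_0)\ge1-\gamma$. An edge task has error at least $\eta_0(f(v)+1-f(v'))$, so $f(v')\ge f(v)-\gamma$. Along the chase, this gives

$$
f(v_{S+1})\ge1-(S+2)\gamma .
$$

By the sink task, the two values of $f$ on $V_{S+1}$ sum to at most $1+\gamma$. The value at the other point is thus at most $(S+3)\gamma$, which is smaller than $f(v_{S+1})$ because $(2S+5)\gamma<1$. So $f$ identifies $v_{S+1}$.

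Fix a random string for which this happens with probability at least $0.9$. Since $R>2c$, the variable $F^1_R$ contains all messages. By Lemma 2 iii), the point $v_{S+1}$ can be guessed from the messages with probability at most $1/2+6c\beta$. Therefore $\beta\ge1/(15c)$, which yields

$$
M\ge\frac{m}{225c^3}\ge\frac{k^{1/j}}{2250c^4}. \qquad ∎
$$
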